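# The Price of an Action Gap: Tight Iteration Bounds for Occam's Razor-Based Advantage Learning in Ordinary and Robust MDPs

Claude

*Autonomous unpublished manuscript*

***Abstract*—Occam's Razor-based advantage learning (ORAL) gates the advantage term of advantage learning (AL) in order to keep large action gaps at a lower cost in speed. We determine the worst-case number of iterations, up to absolute constants, for every bounded monotone gate, a class that contains both versions of ORAL. The setting is exact synchronous tabular iteration from a pessimistic start, with optimal values in $[0,1]$, discount $\gamma\ge1/2$, and accuracy $\epsilon\le1/24$. An adversary controls a fraction $\rho$ of each transition, so $\rho=0$ gives ordinary Markov decision processes (MDPs). With $H=1/(1-\gamma)$ and $J=1+\gamma\rho H$, the number of iterations has order $\int_\epsilon^1[H+J\kappa(x/H)]\,dx/x$, where $\kappa(g)$ is the factor by which the gate enlarges a relative gap $g$. Consequently, among monotone gates that enlarge a given gap by a given amount, ORAL-clip is optimal up to a constant factor. We also find the exact worst-case error of ungated AL at every iteration. In ordinary MDPs, clipping at ratio $\beta$ saves at most a factor $O(1/(1-\beta))$. In robust MDPs, it can save an exponential factor: AL with coefficient one needs order $(H/J)\epsilon^{-J}$ iterations, whereas every bounded monotone gate needs $O(JH/\epsilon)$.**

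***Index Terms*—Action gap increasing, advantage learning (AL), iteration complexity, lower bounds, robust Markov decision processes.**

## I. Introduction

VALUE-BASED reinforcement learning (RL) selects actions by comparing estimated Q values, and the comparison is fragile when these values are close. The advantage learning (AL) operator [3], [4] separates them by subtracting a fraction $\alpha$ of each action's current gap from its next target. An optimal action that looks bad early on is penalized too, and it takes time to recover.

Zhang et al. [1], [2] proposed to limit this delay by turning the penalty off once the gap is large. Their Occam's Razor-based AL (ORAL) uses either an indicator gate (ORAL-clip) or a sigmoid gate (ORAL-Sigmoid). They proved that ORAL preserves optimality, observed faster convergence in experiments, and suggested learning better gates. Their analysis leaves open how much time a gate saves and whether another gate could save more.

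This article answers both questions in the worst case for exact synchronous tabular updates from a pessimistic start. We treat ordinary Markov decision processes (MDPs) together with robust MDPs, in which an adversary controls a fraction $\rho$ of every transition. Throughout, $\gamma\ge1/2$, the accuracy is $\epsilon\le1/24$, and

$$H=\frac1{1-\gamma},\qquad J=1+\gamma\rho H\in[1,H].$$

There are three contributions.

First, we prove matching upper and lower bounds for every bounded monotone gate (Theorem 1). The gate enters only through the factor $\kappa$ by which it enlarges gaps. At each scale of the error, the cost has order $H+\kappa$ in ordinary MDPs and $H\kappa$ when $\rho=1$.

Second, we show that the shape of ORAL-clip cannot be improved by more than a constant factor within the monotone gates. If such a gate enlarges a given gap by a given amount, then a suitably tuned ORAL-clip does the same, with at most a constant multiple of its worst-case iterations (Corollary 1).

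Finally, we compute the exact worst-case error of ungated AL (Theorem 2). With $\alpha=1$, its complexity is $\Theta((H/J)\epsilon^{-J})$, and an instance with $O(J)$ states already forces $2^{\Omega(J)}$ iterations at constant accuracy. Every bounded monotone gate reduces this to a polynomial. In ordinary MDPs, clipping at a fixed ratio gains only a constant factor (Corollary 2).

Difference From the ORAL Paper: The present results extend [1] in two respects.

1) The performance bound in [1, Lemma 1] contains a sum of "optimality mismatch errors" whose size is not determined. We bound their effect in terms of the problem parameters and construct instances that match the bounds.
2) The analysis in [1] concerns ordinary MDPs and $\alpha<1$. We also allow transition uncertainty and $\alpha=1$, where the gate has its largest effect.

Section II reviews earlier work, and Section III fixes the setting. Section IV introduces the hard instance and the gap profile of a gate. Section V states the main results, and Section VI concludes. The proofs are in the Appendixes.

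## II. Related Work

AL originates with Baird [4]. Bellemare et al. [3] placed it in a family of optimality-preserving operators, and Farahmand [5] related action gaps to performance loss. Three later lines of work are relevant here.

First, rates are known for a constant coefficient in ordinary MDPs. Azar et al. [6] obtained an $O(1/k)$ rate for $\alpha=1$. Kozuno et al. [7] bounded the loss by a multiple of $H\sum_{j\le k}\alpha^{k-j}\gamma^j/\sum_{j\le k}\alpha^j$, and [8], [9], [10] refined and extended this analysis. The case $\rho=0$ of our upper bound for AL is essentially known from these works, and we borrow their exponentially weighted sums of iterates.

Second, several methods limit the advantage term. These include Munchausen RL [11], clipped AL [2], ORAL [1], and Iwaki's bounded AL [12]. The last three are the closest to this article. They give asymptotic guarantees, and their finite-time bounds contain mismatch terms that depend on the trajectory.

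Third, robust dynamic programming was developed in [13] and [14]. Our uncertainty model contains the contamination model used in [15]. Li et al. [16] analyzed a related method, robust policy mirror descent, which evaluates a policy at every step. The rate $k^{-(1-\gamma)}$ that we find for $\alpha=\rho=1$ is familiar from Q-learning with step size $1/k$ [17], [18]. Chains in which each state delays the next have also been used against policy gradient methods [19].

In summary, we know of no earlier matching bounds for gated operators, even in ordinary MDPs, and of no earlier rate for AL in robust MDPs.

## III. Background

### A. Definition

*1) Bellman Optimality Operator:* The state and action spaces are finite, $\gamma\in[1/2,1)$, and $\rho\in[0,1]$. Each pair $(s,a)$ has a nominal transition law $P(\cdot|s,a)$ and a nonempty compact set $\mathcal U(s,a)$ of laws available to the adversary. Put

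$$\mu=\gamma(1-\rho),\qquad \nu=\gamma\rho,\qquad L=\frac1{1-\mu}=\frac HJ.$$

Note that $L\nu=1-1/J$. With $V(s)=\max_aQ(s,a)$, define

$$\mathcal TQ(s,a)=r(s,a)+\mu\,P(\cdot|s,a)^\top V+\nu\min_{p\in\mathcal U(s,a)}p^\top V.\tag{1}$$

The case $\rho=0$ is an ordinary MDP. The case $\rho=1$ covers all $(s,a)$-rectangular robust MDPs with compact uncertainty sets.

Let $\mathcal T_\pi V(s)$ be the right side of (1) at $a=\pi(s)$. We use the following standard facts [13], [14]. Both $\mathcal T$ and $\mathcal T_\pi$ are monotone $\gamma$-contractions, with fixed points $Q^*$ and $V^\pi$. Moreover, $V^\pi\le V^*=\max_aQ^*$, with equality for some deterministic policy $\pi^*$.

After a shift and a rescaling, we assume $r\ge0$ and $V^*\le1$. The lower bound $Q_l$ used by ORAL is then $0$.

*2) Gated Operators:* The action gap is $G(s,a)=V(s)-Q(s,a)$, and the *relative gap* is $z=G(s,a)/V(s)$. The Q-value ratio in [1] equals $1-z$. A *monotone gate* is any nonincreasing function $h:[0,\infty)\to[0,1]$, which need not be continuous. It defines

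$$\mathcal T_hQ(s,a)=\mathcal TQ(s,a)-h\!\left(\frac{G(s,a)}{V(s)}\right)G(s,a),\tag{2}$$

where the penalty is zero if $V(s)=0$. Monotonicity expresses the Occam's Razor principle of [1]. For $\alpha\in[0,1]$, a ratio threshold $\beta\in(0,1)$, $\tau=1-\beta$, and $\eta>0$, the three gates of interest are

$$h_{\rm AL}(z)=\alpha,\qquad h_{\rm clip}(z)=\alpha\,\mathbb I[z\le\tau],\qquad h_{\rm sig}(z)=\frac{\alpha}{1+e^{(z-\tau)/\eta}}.$$

*3) Iteration Complexity:* Let $Q_{k+1}=\mathcal T_hQ_k$, let $V_k=\max_aQ_k$, and let $\pi_k$ be greedy for $Q_k$. A start is *pessimistic* if $0\le Q_0\le\mathcal TQ_0$. The constant table $Q_0=Q_l$ is an example.

For fixed $\gamma$ and $\rho$, let $N_h(\epsilon)$ be the least $N$ such that $\|V^*-V_k\|_\infty\le\epsilon$ for all $k\ge N$, all instances, and all pessimistic starts. The letters $c$ and $C$ denote positive absolute constants, and $\asymp$ denotes equality up to such constants.

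### B. Properties

Write $e_k=V^*-V_k$, and let $\Delta_k(s)=V_k(s)-Q_k(s,\pi^*(s))\ge0$ be the optimality mismatch error of [1]. Let $P_*$ be the nominal transition matrix of $\pi^*$. Vector operations are entrywise, and scalars stand for constant vectors.

*Lemma 1:* From a pessimistic start, $0\le V_k\le V_{k+1}$ and $V_k\le V^{\pi_k}\le V^*$. From any start $Q_0\ge0$, we have $V_k\ge0$ and

$$e_{k+1}+\Delta_{k+1}\le h(\Delta_k/V_k)\,\Delta_k+\mu P_*e_k+\nu\max_se_k(s).\tag{3}$$

Thus, from a pessimistic start, the value error also bounds the loss of the greedy policy.

## IV. Methods

### A. Motivation

*1) Accumulation of Mismatch Errors:* When $\rho=0$ and $h$ is constant, (3) is linear, and the mismatch errors cancel in a weighted sum over iterations. The maximum in (3) does not commute with this sum. At each iteration, the adversary can direct the agent to whichever state is still delayed, so delays at different states can compound.

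*2) Toy Example Illustration:* Fix levels $1/2=x_0>x_1>\dots>x_n>0$, and put $v_l=1-x_l$. The *ladder* has states $s_0,\dots,s_n$ and an absorbing terminal state with reward zero. There are two actions at $s_l$.

- *Quit* pays $v_l$ and moves to the terminal state with certainty.
- *Go* pays $1-\gamma$. For $l\ge1$, its nominal law moves to $s_{l-1}$ with probability $1/H$ and otherwise stays, and the adversary may choose any law on $\{s_{l-1},s_l\}$. At $s_0$, it stays with certainty.

The probability $p$ of moving to $s_{l-1}$ therefore ranges over $[(1-\rho)/H,\,J/H]$. Always going is optimal, $V^*(s_l)=1$, and quitting at $s_l$ loses $x_l$.

Call $s_l$ *locked* at iteration $k$ if $Q_k(s_l,\text{quit})=v_l$ and $D_k:=v_l-Q_k(s_l,\text{go})>0$. If $l\ge1$ and $s_l$ is locked at $k$, then $Q_{k+1}(s_l,\text{quit})=v_l$ and

$$D_{k+1}=h(D_k/v_l)D_k+I_k,\qquad I_k=\gamma\max_p\big[p\,e_k(s_{l-1})+(1-p)x_l\big]-x_l.\tag{4}$$

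Whenever $0\le e_k(s_{l-1})\le x_{l-1}$, the range of $p$ gives

$$-\frac{2x_l}H\le I_k\le\bar I_l:=\frac{\gamma J(x_{l-1}-x_l)-x_l}{H},\tag{5}$$

with $I_k=\bar I_l$ if $e_k(s_{l-1})=x_{l-1}$.

Levels that differ by a relative amount of order $1/J$ thus suffice to build the gap at $s_l$ as fast as it can later shrink. Without a gate, each state can then wait twice as long as its predecessor.

*Proposition 1:* There is a ladder with at most $J/3+2$ states on which AL with $\alpha=1$ and $Q_0=0$ has $\|e_k\|_\infty>1/6$ for all $k\le2^{\gamma J/3}$. The same holds for every $\alpha<1$ sufficiently close to one.

### B. Gap Profile of a Gate

If $Q_0=Q^*$, then $V_k=V^*$ for all $k$. The relative gap of an action with true relative gap $g>0$ then follows

$$z_0=g,\qquad z_{k+1}=z_k+g-\ell(z_k),\qquad \ell(z):=z\,(1-h(z)).\tag{6}$$

Following the definition of the action gap in [1], we say that the gate *enlarges $g$ to $m$* if $\liminf_kz_k\ge m$.

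The sequence (6) cannot fall at a point where $\ell(z)\le g$, and it falls at every other point. We therefore define the *gap profile* and the *gain* by

$$\Gamma(g)=\sup\{z\ge0:\ell(z)\le g\},\qquad \kappa(g)=\Gamma(g)/g\ge1.\tag{7}$$

Both are finite unless $h\equiv1$. We call the gate *bounded* if $\Gamma(1/H)\le1$.

*Lemma 2:* The profile $\Gamma$ is nondecreasing, and the gain $\kappa$ is nonincreasing. For every $g>0$,

$$\ell(z)\le\frac z{\kappa(g)}\quad\text{if }z<\Gamma(g),\qquad\quad \ell(z)\ge\frac z{\kappa(g)}-g\quad\text{for all }z\ge0.\tag{8}$$

*1) ORAL-Clip:* Direct calculation gives

$$\Gamma_{\rm clip}(g)=\min\{g/(1-\alpha),\ \max\{g,\tau\}\}.\tag{9}$$

This gate is bounded for all parameter values.

*2) ORAL-Sigmoid:* Here $\ell(z)\ge(1-\alpha)z$ everywhere, and $\ell(z)\ge z/2$ for $z\ge\tau$. Hence,

$$\Gamma_{\rm sig}(g)\le\min\{g/(1-\alpha),\ \max\{2g,\tau\}\}\le2\Gamma_{\rm clip}(g).$$

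Since $H\ge2$, this gate is always bounded as well.

If $e^{-\tau/(2\eta)}\le2(1-\alpha)$, then $\ell(z)\le3(1-\alpha)z$ on $[0,\tau/2]$, so $\Gamma_{\rm sig}\ge\Gamma_{\rm clip}/3$. This condition holds for all parameter values listed in [1, Sec. VI-A].

## V. Theoretical Analysis

We first characterize the gated operators, then treat ungated AL, and finally compare them.

### A. Convergence of Gated Operators

*Theorem 1:* Let $h$ be a monotone gate, let $0<\epsilon\le1/24$, and put $\kappa^\circ(g)=\min\{\Gamma(g),1\}/g$. Then

$$c\int_\epsilon^1\big[H+J\kappa^\circ(x/H)\big]\frac{dx}x\ \le\ N_h(\epsilon)\ \le\ C\int_\epsilon^1\big[H+J\kappa(x/H)\big]\frac{dx}x.\tag{10}$$

For a bounded gate, the two integrals coincide. The bounds also hold under either of the following changes.

1) The value error is replaced by the policy loss $\|V^*-V^{\pi_k}\|_\infty$.
2) All starts with $0\le Q_0\le1$ are allowed, provided that $\epsilon\le1/H$.

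Progress at error $x$ is thus governed by the gain at gaps of size $x/H$. Smoothness of the gate has no separate effect. In particular, ORAL-Sigmoid and ORAL-clip have the same order of complexity whenever $e^{-\tau/(2\eta)}\le2(1-\alpha)$.

By (9), $\kappa_{\rm clip}(g)\asymp1+(1-\alpha+g/\tau)^{-1}$. Integrating and using $J\le H$ gives

$$N_{\rm clip}(\epsilon)\asymp H\ln\frac1\epsilon+\frac J{1-\alpha}\ln\frac{1+(1-\alpha)\tau H/\epsilon}{1+(1-\alpha)\tau H}.\tag{11}$$

Here and below, expressions at $\alpha=1$ are read as limits.

*Corollary 1:* Let $0<g_0\le m<1$. ORAL-clip with $\alpha=1-g_0/m$ and $\beta=1-m$ enlarges $g_0$ to $m$. Every monotone gate $h$ that does so, bounded or not, satisfies

$$N_h(\epsilon)\ge c\,N_{\rm clip}(\epsilon)$$

for all $\gamma\in[1/2,1)$, $\rho\in[0,1]$, and $\epsilon\le1/24$.

This limits what can be gained in worst-case speed by designing or learning another fixed monotone gate.

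### B. Convergence of the AL Operator

The AL gate is bounded only if $\alpha\le\gamma$, so it needs a separate analysis. Let $A_k=\sum_{j=0}^k\alpha^j$ and $A_{-1}=0$. Define $u_0=1$ and, for $k\ge1$,

$$A_ku_k=\alpha^k+\mu A_{k-1}u_{k-1}+\nu\sum_{j<k}\alpha^{k-1-j}u_j.\tag{12}$$

*Theorem 2:* Let $\alpha\in[0,1]$. From a pessimistic start, every gate with $h\le\alpha$ satisfies $\|e_k\|_\infty\le u_k$. For each $k$, AL attains equality from a pessimistic start on an instance with $k+2$ states and two actions. Moreover, for $\epsilon\le1/24$,

$$N_{\rm AL}(\epsilon)\asymp H\ln\frac1\epsilon+\frac1{1-\alpha}\ln\!\Big(1+(1-\alpha)\frac HJ\big(\epsilon^{-J}-1\big)\Big).\tag{13}$$

The exponent $J$ in (13) is exact. The theorem also shows that gating never increases the worst-case error.

### C. Operator Comparisons

*Corollary 2:* Let $\epsilon\le1/24$.

1) If $\rho=0$ and both operators use the same $\alpha$, then $N_{\rm clip}\le N_{\rm AL}\le C\,N_{\rm clip}/(1-\beta)$.
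2) For every $\rho$, AL with $\alpha=1$ has $N_{\rm AL}\asymp(H/J)\epsilon^{-J}$, while every bounded monotone gate has $N_h\le CJH/\epsilon$.

Table I lists the main cases.

**TABLE I.** Order of the worst-case number of iterations, with $\Lambda=\ln(1/\epsilon)$

| Operator | $\rho=0$ | General $\rho$ | $\rho=1$ |
|---|---|---|---|
| Bellman | $H\Lambda$ | $H\Lambda$ | $H\Lambda$ |
| AL or ORAL-clip, fixed $\alpha<1$, $\epsilon\to0$ | $(H+\frac1{1-\alpha})\Lambda$ | $(H+\frac J{1-\alpha})\Lambda$ | $\frac H{1-\alpha}\Lambda$ |
| AL, $\alpha=1$ | $H/\epsilon$ | $(H/J)\epsilon^{-J}$ | $\epsilon^{-H}$ |
| ORAL-clip, $\alpha=1$ | $H\Lambda+\tau H/\epsilon$ | $H\Lambda+\tau JH/\epsilon$ | $H\Lambda+\tau H^2/\epsilon$ |

*Remark 1:* Modest uncertainty has a large effect. For $\gamma=0.99$, $\rho=0.1$, and $\alpha=1$, the gate lowers the exponent of $1/\epsilon$ from $10.9$ to $1$. A large separation does require $\alpha$ near one, since Theorem 1 gives $N_{\rm AL}\le CH\ln(1/\epsilon)/(1-\alpha)$.

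*Remark 2:* At $\alpha=1$, ORAL-clip repeatedly resets the gaps that it builds. The saturating gate $h(z)=\min\{1,\tau/z\}$ with $\tau\le1/2$, which resembles the clipping in [11] and [12], instead enlarges every $g$ to $g+\tau$. By Theorem 1, its complexity is also given by the last row of Table I.

## VI. Conclusion

We have determined the worst-case cost of adaptive gap increasing for bounded monotone gates under exact synchronous updates from a pessimistic start.

First, this cost is fixed, up to constants, by the gap profile. ORAL-clip attains the smallest order among monotone gates that provide a prescribed enlargement.

Second, the benefit of the gate depends on the transition model. At a fixed threshold, it is a constant factor in ordinary MDPs. In robust MDPs with $\alpha=1$, it replaces an exponential dependence on $\rho H$ by a polynomial one.

The results do not cover sampling error or function approximation, and the lower bound of Theorem 1 uses a start tailored to the gate. Gates that are not monotone, or that depend on the history, remain a direction for future work.

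## Appendix A: Proofs of Lemmas 1 and 2

*Proof of Lemma 1:* The penalty in (2) is nonnegative and vanishes at greedy actions. Hence,

$$\mathcal T_{\pi_k}V_k\le V_{k+1}\le\mathcal T_{\pi_{k+1}}V_k.\tag{14}$$

Since $r\ge0$, this gives $V_k\ge0$.

A pessimistic start satisfies $V_0\le\mathcal T_{\pi_0}V_0$. If $V_k\le\mathcal T_{\pi_k}V_k$, then (14) gives $V_k\le V_{k+1}\le\mathcal T_{\pi_{k+1}}V_{k+1}$, so both inequalities hold for all $k$. Iterating $\mathcal T_{\pi_k}$ yields $V_k\le V^{\pi_k}$.

Finally, $e_{k+1}+\Delta_{k+1}=V^*-Q_{k+1}(\cdot,\pi^*)$ equals $\mathcal T_{\pi^*}V^*-\mathcal T_{\pi^*}V_k$ plus the penalty at $\pi^*$. The two minima in (1) differ by at most $\max_se_k(s)$, which proves (3). ■

*Proof of Lemma 2:* Both $\ell(z)$ and $\ell(z)/z$ are nondecreasing. Monotonicity of $\Gamma$ is immediate. For $0<t\le1$, we have $\ell(tz)\le t\ell(z)$. Thus $\Gamma(tg)\ge t\Gamma(g)$, and $\kappa$ is nonincreasing.

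If $0<z<z'<\Gamma(g)$, then $\ell(z)/z\le\ell(z')/z'\le g/z'$. If $z>z'>\Gamma(g)$, these inequalities are reversed. Letting $z'\to\Gamma(g)$ proves the first part of (8), and the second part for $z>\Gamma(g)$. For $z\le\Gamma(g)$, the right side of the second part is nonpositive. ■

## Appendix B: Proof of Proposition 1

*Proof:* Take $n=\lfloor\gamma J/3\rfloor$ and $x_l=x_{l-1}/(1+3/(\gamma J))$. Then $\bar I_l=2x_l/H$ and $x_n\ge1/(2e)>1/6$. We claim that

$$e_k(s_l)=x_l\qquad\text{for }1\le k\le2^{l+1}-1.$$

Since $Q_1=r$ and $1-\gamma\le1/2$, the claim holds for $l=0$, and every $s_l$ with $l\ge1$ is locked at iteration 1.

Suppose that the claim holds for $l-1$, and put $T=2^l-1$. By (4) and (5), the gap $D_k$ at $s_l$ grows by $2x_l/H$ in each of the steps $k=1,\dots,T$. Afterward, it falls by at most that amount per step. Hence, $s_l$ stays locked through iteration $2T+1$, which proves the claim.

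The result follows from $2^{n+1}>2^{\gamma J/3}$. It extends to $\alpha$ near one because each of the finitely many iterates is continuous in $\alpha$. ■

## Appendix C: Proof of Theorem 1

### A. Upper Bound

We may assume $h\not\equiv1$. Fix $g>0$, and put $w=1/\kappa(g)$. Whenever $V_k\le2$, (3) and (8) give

$$e_{k+1}+\Delta_{k+1}\le(1-w)\Delta_k+2g+\mu P_*e_k+\nu\max_se_k(s).\tag{15}$$

Say that $\mathcal C(k;w,x,y)$ holds if there is a vector $X$ with

$$e_k\le X\le x,\qquad(1-w)X+w(e_k+\Delta_k)\le\mu P_*X+(1-\mu)y.\tag{16}$$

This property is preserved when $x$ or $y$ increases. Since $e_0+\Delta_0\le1$, the choice $X=1$ gives $\mathcal C(0;w,1,1)$. The following steps use only (15), $\Delta_k\ge0$, and $e_{k+1}\le e_k$.

*Step 1 (One Iteration):* If $\mathcal C(k;w,x,y)$ holds, then so does $\mathcal C(k+1;w,x^+,y^+)$, where

$$x^+=\mu x+(1-\mu)y,\qquad y^+=(1-w)y+w\big[(1-1/J)x^++2Lg\big].\tag{17}$$

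To see this, put $X^+=(1-w)X+we_k$. By (16),

$$e_{k+1}\le e_k\le X^+\le X^++w\Delta_k\le\mu P_*X+(1-\mu)y\le x^+.$$

Combining this with (15), we obtain

$$\begin{aligned}(1-w)X^++w(e_{k+1}+\Delta_{k+1})&\le(1-w)(X^++w\Delta_k)+w(2g+\mu P_*e_k+\nu x^+)\\&\le\mu P_*X^++(1-w)(1-\mu)y+w(2g+\nu x^+).\end{aligned}\tag{18}$$

The last line equals $\mu P_*X^++(1-\mu)y^+$.

*Step 2 (Decreasing the Weight):* If $\mathcal C(k;w,y,y)$ holds and $0<w'\le w$, then $\mathcal C(k;w',y,y)$ holds. Indeed, with $Y=y-X$, (16) reads

$$0\le Y\le y-e_k,\qquad w(e_k+\Delta_k-y)+\mu P_*Y\le(1-w)Y.$$

Multiplying the second inequality by $w'/w$ shows that $Y'=(w'/w)Y$ satisfies the same conditions with $w'$.

*Step 3 (Halving the Error):* Suppose that $\mathcal C(k;w,\xi,\xi)$ holds with $g=\xi/(8H)$ and $w=1/\kappa(g)$. The fixed point of (17) is $x=y=\xi/4$. Put

$$\sigma=\frac1{2H+J/w},\qquad\lambda=1-\sigma,\qquad B=\frac1{1-\sigma L}\in[1,2].$$

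Then $\mu B+1-\mu=B\lambda$, and

$$w\big[1-(1-1/J)B\big]=\frac{wB(1-\sigma H)}J\ge\sigma.$$

By induction, after $j$ applications of (17),

$$x\le\xi/4+B\xi\lambda^j,\qquad y\le\xi/4+\xi\lambda^j.$$

Both are at most $\xi/2$ when $j=\lceil(\ln8)/\sigma\rceil\le3/\sigma$. Since $\kappa(\xi/(8H))\le8\kappa(\xi/H)$, this takes at most $24F(\xi)$ iterations, where $F(x)=H+J\kappa(x/H)$.

*Step 4 (Summation):* Apply Step 3 with $\xi=1,1/2,1/4,\dots$ while $\xi>\epsilon$. The weights $w$ are nonincreasing along this sequence, so Step 2 connects consecutive phases. By Lemma 2, $F$ is nonincreasing and $F(x/2)\le2F(x)$. Therefore,

$$N_h(\epsilon)\le\frac{24}{\ln2}\int_{\epsilon/2}^1F(x)\frac{dx}x\le\frac{72}{\ln2}\int_\epsilon^1F(x)\frac{dx}x.$$

By Lemma 1, the same bound holds for the policy loss.

### B. Lower Bound

We tune the ladder so that each gap rests at an equilibrium until the preceding state is released. This prevents the gate from resetting it.

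*Step 1 (Choice of Levels):* Start from $x_0=1/2$. Given $x_{l-1}$, put

$$g_l=x_{l-1}/H,\qquad m_l=\tfrac14\min\{\Gamma(g_l),1\},\qquad d_l=\ell(m_l).$$

By (8), $d_l\le g_l/4$, and $\ell(z)\le g_l/2$ for $z\le2m_l$. Choose $x_l$ so that $\bar I_l=v_ld_l$, that is,

$$x_l=\frac{\gamma Jx_{l-1}-Hd_l}{\gamma J+1-Hd_l}.$$

Since $0\le Hd_l\le x_{l-1}/4$ and $\gamma\ge1/2$,

$$\frac{\gamma J-1/4}{\gamma J+1}\le\frac{x_l}{x_{l-1}}\le\frac{\gamma J}{\gamma J+1},\qquad\text{so}\qquad\frac{x_{l-1}}{x_l}-1\le\frac5J.\tag{19}$$

Let $n$ be the last index with $x_n>\epsilon$. Then $x_n\le6\epsilon$.

*Step 2 (Initial Table):* Set $Q_0(s_l,\text{quit})=v_l$ for all $l$, and $Q_0(s_l,\text{go})=v_l(1-m_l)$ for $l\ge1$. Set all other entries to zero. For $l\ge1$, we have $\mathcal TQ_0(s_l,\text{go})=v_l(1-d_l)$ and $d_l\le m_l$, so the start is pessimistic. Every $s_l$ is locked at iteration 0.

*Step 3 (Delay at One State):* Suppose that $s_{l-1}$ is locked at iterations $0,\dots,T$. While $s_l$ is locked, its relative gap $z_k=D_k/v_l$ satisfies

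$$z_{k+1}=z_k-\ell(z_k)+I_k/v_l,\qquad-4g_l\le I_k/v_l\le\ell(m_l),$$

by (4), (5), and $v_l\ge1/2$. The upper bound is an equality for $k\le T$, so $z_k=m_l$ for $k\le T+1$.

The bound $z_k\le2m_l$ persists while $s_l$ is locked. If $z_k\le m_l$, then $z_{k+1}\le m_l+\ell(m_l)\le2m_l$, and if $z_k\ge m_l$, then $z_{k+1}\le z_k$. Thus $\ell(z_k)\le g_l/2$, and $z_k$ falls by at most $5g_l$ per step. Consequently, $s_l$ is locked through iteration

$$T+\lceil m_l/(5g_l)\rceil\ge T+\kappa^\circ(g_l)/20.$$

*Step 4 (Summation):* Write $f(x)=\kappa^\circ(x/H)$. By Lemma 2, $f$ is nonincreasing and $xf(x)$ is nondecreasing. Using (19),

$$\int_{x_l}^{x_{l-1}}f(x)\frac{dx}x\le f(x_{l-1})\Big(\frac{x_{l-1}}{x_l}-1\Big)\le\frac5J\kappa^\circ(g_l).$$

Hence, $s_n$ stays locked for at least $(J/100)\int_{6\epsilon}^{1/2}f(x)\,dx/x$ iterations. During this time, both its value error and its policy loss equal $x_n>\epsilon$.

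The two monotonicity properties of $f$ also give

$$\int_\epsilon^{6\epsilon}f\,\frac{dx}x\le5f(6\epsilon)\le10\int_{6\epsilon}^{12\epsilon}f\,\frac{dx}x,\qquad\int_{1/2}^1f\,\frac{dx}x\le\int_{1/4}^{1/2}f\,\frac{dx}x.$$

Since $\epsilon\le1/24$, it follows that $N_h(\epsilon)\ge(J/1200)\int_\epsilon^1f(x)\,dx/x$.

For the remaining term, take an absorbing state with reward $1-\gamma$ and initial value zero. Its error is $\gamma^k\ge e^{-2k/H}$, so

$$N_h(\epsilon)\ge(H/2)\ln(1/\epsilon).\tag{20}$$

For the policy loss, add a state that can either quit for $1-2\epsilon$ or move to this absorbing state with reward $1-\gamma$. Give these actions initial values $1-2\epsilon$ and $0$. The second action has $Q_k\le1-\gamma^k$, so the greedy policy loses $2\epsilon$ while $\gamma^k>2\epsilon$. The larger of the bounds from the ladder and the absorbing state proves the lower half of (10) for both criteria.

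### C. General Initial Tables

Only the upper bound needs proof. Let $0\le Q_0\le1$. Induction with (14) gives

$$0\le V_k\le V^*+\gamma^k,\qquad V_{k+1}\ge V_k-\gamma^k.$$

Thus $|e_k|\le1$, and (15) holds. The shifted error $\tilde e_k=e_k+H\gamma^k$ is nonincreasing, dominates $|e_k|$, and also satisfies (15).

Take $g=5/(8H)$, $w=1/\kappa(g)$, $X_0=1$, and $X_{k+1}=(1-w)X_k+we_k$. Then $|X_k|\le1$. Since $2g+\nu\le2(1-\mu)$, calculation (18), with $1$ in place of $x^+$, shows by induction that

$$(1-w)X_k+w(e_k+\Delta_k)\le\mu P_*X_k+2(1-\mu).$$

At $k_0=\lceil H\ln H\rceil$, we have $H\gamma^{k_0}\le1$. The vector $X_{k_0}+3$ therefore establishes $\mathcal C(k_0;w,5,5)$ for $\tilde e$. Part A now applies with $\xi=5,5/2,\dots$. The three additional phases cost $O(F(1))$ iterations, and $k_0=O(H\ln(1/\epsilon))$ when $\epsilon\le1/H$. Both costs are absorbed in (10). ■

## Appendix D: Proof of Theorem 2

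### A. Exact Worst-Case Error

Let $W_k=\sum_{j\le k}\alpha^{k-j}e_j$ and $W_{-1}=0$. If $h\le\alpha$, then (3) gives

$$W_{k+1}+\Delta_{k+1}\le\alpha(W_k+\Delta_k)+\mu P_*e_k+\nu\|e_k\|_\infty.$$

Unrolling this inequality and using $W_0+\Delta_0\le1$,

$$W_k\le\alpha^k+\mu P_*W_{k-1}+\nu\sum_{j<k}\alpha^{k-1-j}\|e_j\|_\infty.$$

By Lemma 1, $A_ke_k\le W_k$. Induction with (12) yields $W_k\le A_ku_k$ and $\|e_k\|_\infty\le u_k$.

Next, subtract $\alpha$ times (12) at $k$ from (12) at $k+1$. Since $A_{k+1}=1+\alpha A_k$, this gives

$$A_{k+1}(u_k-u_{k+1})=(1-\gamma)u_k+\mu(A_k-1)(u_{k-1}-u_k),\tag{21}$$

where the last term is absent for $k=0$. The sequence $u_k$ is positive by (12) and therefore decreasing by (21).

To attain the bound at iteration $K$, use states $s_0,\dots,s_K$ and a terminal state. At $s_i$, quit pays $1-u_i$ and terminates. Go pays $1-\gamma$ and nominally moves to $s_{\max\{i-1,0\}}$, while the adversary may choose any of $s_0,\dots,s_K$. Then $V^*(s_i)=1$. Start with $Q_0(s_i,\text{quit})=1-u_i$ and all other entries zero, which is pessimistic.

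We claim that quit is greedy at $s_i$, with value $1-u_i$, at every iteration $k\le i$. This holds at $k=0$. Suppose that it holds up to iteration $k<K$. Together with the upper bound, it gives $\max_ie_j(s_i)=u_j$ for $j\le k$. For $i\ge k+1$, the quantity $D_j=1-u_i-Q_j(s_i,\text{go})$ then satisfies, for $j\le k$,

$$D_0=1-u_i,\qquad D_{j+1}=\alpha D_j+(\mu u_{i-1}+\nu u_j-u_i).$$

Continue this scalar recursion to index $i$. By (12), it ends at $D_i=0$. The term in parentheses is nonincreasing in $j$, so a sequence that once became negative would stay negative. Hence, $D_{k+1}\ge0$, which proves the claim. In particular, $e_K(s_K)=u_K$.

### B. Iteration Complexity

Put $w=1-\alpha$, $M=\epsilon^{-J}$, and $\Psi=w^{-1}\ln(1+wL(M-1))$. Since $L\ln M=H\ln(1/\epsilon)$, we must show that $N_{\rm AL}\asymp L\ln M+\Psi$.

By (21), the relative decrements $\delta_k=1-u_{k+1}/u_k\in(0,1)$ satisfy

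$$A_{k+1}\delta_k=\frac{1-\mu}J+\mu(A_k-1)\frac{\delta_{k-1}}{1-\delta_{k-1}}.\tag{22}$$

*Upper Bound:* Write $a_k=A_k-1$ and $q=2L-1$. We claim that $J\delta_k\ge1/(a_{k+1}+q)$. We have $a_0=0$, $a_{k+1}\le a_k+1$, and $\mu(q+1)=q-1$. The claim follows by induction from

$$(a_{k+1}+1)J\delta_k\ge1-\frac{\mu q}{a_k+q}\ge1-\frac{\mu(q+1)}{a_{k+1}+q}=\frac{a_{k+1}+1}{a_{k+1}+q}.$$

Thus $J\delta_k\ge1/R_k$, where $R_k=A_{k-1}+2L$. Since $R_{k+1}-R_k=1+2Lw-wR_k$,

$$w+\ln(R_{k+1}/R_k)\le(1+2Lw)/R_k.$$

Summing and using $A_{k-1}\ge(1-e^{-wk})/w$, we obtain

$$u_k^{-J(1+2Lw)}\ge e^{wk}\Big(1+\frac{1-e^{-wk}}{2Lw}\Big).$$

Let $t=w^{-1}\ln(1+2Lw(M-1))\le2\Psi$. For $k\ge t+2L\ln M$, the right side is at least

$$M^{2Lw}\Big(1+\frac{e^{wt}-1}{2Lw}\Big)=M^{1+2Lw}.$$

Hence, $N_{\rm AL}\le\lceil2\Psi+2L\ln M\rceil$.

*Lower Bound:* By (20), $N_{\rm AL}\ge(L/2)\ln M$. If $\alpha<1/2$, Bernoulli's inequality gives $\Psi\le2L\ln M$, and we are done.

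For $\alpha\ge1/2$, define $b_k=A_k^{-1}\sum_{j\le k}\alpha^{k-j}\mu^j$. This sequence solves (12) with $\nu$ replaced by zero. Its relative decrements $\hat\delta_k$ therefore satisfy (22) with $J$ replaced by one. Induction gives $\delta_k\le\hat\delta_k/J$, so $1-\delta_k\ge(1-\hat\delta_k)^{1/J}$ and $u_k\ge b_k^{1/J}$.

Since $1-\mu^j=L^{-1}\sum_{i<j}\mu^i$,

$$\frac1{b_k}-1=\frac{\sum_{j=1}^k\alpha^{-j}(1-\mu^j)}{\sum_{i=0}^k(\mu/\alpha)^i}\le\frac1L\sum_{j=1}^k\alpha^{-j}\le\frac{e^{2wk}-1}{Lw}.$$

Thus $u_k\le\epsilon$ forces $1/b_k\ge M$, and hence $k\ge\Psi/2$. ■

## Appendix E: Proofs of Corollaries 1 and 2

*Proof of Corollary 1:* For the stated ORAL-clip parameters, (6) is $z_{k+1}=g_0+\alpha z_k$. This sequence converges to $m=\tau$ without exceeding it.

Suppose that $h$ enlarges $g_0$ to $m$. If $\Gamma(g_0)<z<m$ for some $z$, then eventually $z_k\ge z$. From then on, (6) falls by at least $\ell(z)-g_0>0$ at each step, which is impossible. Hence, $\Gamma(g_0)\ge m$.

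Lemma 2 now gives $\Gamma(g)\ge gm/g_0$ for $g\le g_0$, and $\Gamma(g)\ge\max\{g,m\}$ for $g\ge g_0$. By (9), $\kappa^\circ(g)\ge\kappa_{\rm clip}(g)$ for all $g\le1$. Apply the lower bound of Theorem 1 to $h$ and the upper bound to ORAL-clip. ■

*Proof of Corollary 2:* Theorem 2 gives $N_{\rm clip}\le N_{\rm AL}$. If $J=1$ and $w=1-\alpha$, the second term of (13) is at most

$$\frac{\ln(1+wH/\epsilon)}w\le H+\int_\epsilon^1\frac{dx}{x(w+x/H)}\le H+\frac1\tau\int_\epsilon^1\frac{dx}{x(w+x/(\tau H))}.$$

The last integral is the second term of (11), which proves part 1.

For part 2, set $\alpha=1$ in (13) and use $J\ln(1/\epsilon)\le\epsilon^{-J}-1$. For a bounded gate, substitute $\kappa(x/H)\le H/x$ into (10). ■
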